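\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rp}{R_T^{pseudo}}
\newcommand{\KL}{\mathcal{D}_{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Pseudo-Regret of Non-oblivious Bandits\\ with Stationary Anonymous Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $K$-armed bandit with non-oblivious losses and composite anonymous
feedback: each loss is spread over $d$ rounds, and the learner sees only the total
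that arrives in each round. Wan, Sun and Zhang proved that adversarial delays force
linear pseudo-regret in this game. We ask what happens when the delays are stationary,
that is, drawn i.i.d.\ from an unknown law. For every fixed $d\ge2$ and all $K\le T$,
we show that the minimax pseudo-regret is
\[\tilde\Theta\big(T^{1-\frac1{2d}}+K^{1/3}T^{2/3}\big),\]
with no logarithmic factors when $K$ is fixed. So the problem becomes learnable, but
the length of the delay enters the exponent of $T$, and the number of arms does not
multiply the leading term. The lower bound needs only binary losses with memory one.
The exponent is caused by ignorance of the law: a learner who knows the law can
achieve $\tilde{\mathcal O}(\sqrt{KT})$.
\end{abstract}

\section{Introduction}
In the adversarial bandit problem, a learner picks one of $K$ arms in each of $T$
rounds and sees the loss of that arm only. The adversary is \emph{non-oblivious} if
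the losses may react to earlier actions, as they do when the learner faces other
players. The \emph{external pseudo-regret} compares the learner with the best fixed
arm on the loss functions that actually occurred. It can be kept at
$\tilde{\mathcal O}(\sqrt{KT})$ \cite{ACFS02}. If all players of a repeated game keep
it sublinear, their empirical play approaches the set of coarse correlated equilibria.

Often the loss of an action is not reported on its own. A seller, for example, sees
daily sales, which mix the effects of several days of advertising. Pike-Burke et al.\
\cite{PASG18} modelled this by i.i.d.\ anonymous delays in stochastic bandits.
Cesa-Bianchi et al.\ \cite{CGM18,CCCGM22} let an oblivious adversary choose the losses
and spread each over $d$ rounds, and found the rate $\tilde\Theta(\sqrt{dKT})$. Wang,
Wang and Huang \cite{WWH21} obtained $\tilde{\mathcal O}(T^{2/3})$ regret for oblivious
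losses and non-oblivious delays.

Non-oblivious losses were brought into this model by Wan, Sun and Zhang \cite{WSZ22}.
Their Theorem~1 shows that pseudo-regret is then $\Omega(T)$, already for $K=d=2$ and
losses with memory one. They therefore move to policy regret, whose rate for bounded
memory losses they show to be $\tilde\Theta(T^{2/3})$.

Their impossibility proof uses a special schedule. The delays alternate between one
and zero, so an action's own loss always arrives together with the adversary's
reaction to it. When delays come from a reporting channel or a population of
customers, there is no reason to expect such coordination. This suggests a question:
\emph{is pseudo-regret learnable when the losses are non-oblivious but the delays are
stationary, and at what rate?}

\paragraph{Contribution.}
We show that it is learnable and determine the rate (Theorem~\ref{thm:main}). For
fixed $K$ and $d=2,3,4,\dots$ the rate is $T^{3/4},T^{5/6},T^{7/8},\dots$. In the
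results quoted above, by contrast, the exponent of $T$ does not depend on $d$. The
table gives the pseudo-regret against non-oblivious losses, up to logarithms and
factors depending on $d$.

\begin{center}
\begin{tabular}{lll}
\hline
Delays & Rate & Reference\\ \hline
adversarial & $T$ & \cite{WSZ22}\\
stationary, worst unknown law & $T^{1-1/(2d)}+K^{1/3}T^{2/3}$ & Theorem~\ref{thm:main}\\
stationary, unknown, law-dependent constant & $K^{1/3}T^{2/3}$
  & Theorems~\ref{thm:fixed}, \ref{thm:lowK}\\
stationary, known law & $\sqrt{KT}$ & Corollary~\ref{cor:known}, \cite{ACFS02}\\ \hline
\end{tabular}
\end{center}

A wrapper that discounts later feedback geometrically already gives the optimal power
of $T$, with an extra factor of about $K^{1/(2d)}$. We remove this factor by running
one expert for each candidate delay law. The key is a counting fact: few candidates
make the discounted feedback very weak. The lower bound rests on two nearly equal
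factorizations of a polynomial. They yield two games whose best arms differ, with gaps
of order $\epsilon$, while their feedback probabilities differ only by order
$\epsilon^d$.

\paragraph{More Related Work.}
Bounded memory and policy regret are due to \cite{ADT12}. Dekel et al.\ \cite{DDKP14}
studied known linear combinations of oblivious losses, where individual losses can be
recovered recursively. Several of our tools are borrowed. Interleaving copies of an
algorithm to absorb a delay goes back to \cite{WO02}. Discounting to trade bias against
variance is familiar from policy gradient estimation \cite{BB01}. Our master algorithm
is the Tsallis entropy method of \cite{AB09} with a bias on each expert. Biased masters
of this kind are used for model selection in \cite{FGMZ20,MZ21}. The guarantee we need
from it, regret of about $j\sqrt T$ against the $j$-th expert, is a profile that
Lattimore \cite{Lat15} obtained for stochastic bandits. We know of no earlier
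sublinear pseudo-regret bound for non-oblivious losses with anonymous delays of
unknown law.

\section{Model Setting}
Throughout, $K,d\ge2$, $T\ge\max\{K,3d\}$ and $D=d-1$. The letters $c$ and $C$ denote
positive absolute constants that may change from line to line. In round $t$ the learner
plays $a_t\in[K]$, and $A_t=(a_1,\dots,a_t)$.

\paragraph{Adversary setting.}
As in \cite{WSZ22}, the adversary fixes functions $l_t:[K]^t\to[0,1]$ in advance. We
write
\[f_t(a)=l_t(A_{t-1},a),\qquad x_t=f_t(a_t).\]
The losses have \emph{$1$-bounded memory} if $l_t$ depends only on $(a_{t-1},a_t)$. Our
lower bounds use such losses. Our upper bounds allow unlimited memory.

\paragraph{Delay setting.}
Let $\theta_t=(\theta_t^{(0)},\dots,\theta_t^{(D)})$ be i.i.d.\ random probability
vectors. The fraction $\theta_t^{(s)}$ of the loss $x_t$ is delayed by $s$ rounds. After
round $t$ the learner observes only
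\[l_t^o=\sum_{s=0}^{D}\theta_{t-s}^{(s)}x_{t-s}\in[0,d].\]
This covers splitting in fixed proportions. It also covers the \emph{whole-loss delays}
of \cite{PASG18}, in which $\theta_t$ is a random unit vector. We put
\[w_s=\E[\theta_t^{(s)}],\qquad w(z)=\sum_{s=0}^Dw_sz^s.\]
The learner knows $K$, $d$ and $T$, but not the law of $\theta_t$.

The learner receives a fresh independent random seed $\omega_t$ in round $t$. Let
$\F_t=\sigma(\omega_1,\theta_1,\dots,\omega_t,\theta_t)$ and
$\G_t=\sigma(\F_{t-1},\omega_t)$. Then $f_t$ is $\F_{t-1}$-measurable, $x_t$ is
$\G_t$-measurable, and $\theta_t$ is independent of $\G_t$. We set $x_t=0$ for
$t\notin[T]$. This defines $l_t^o$ for $t>T$ as well, for use in the analysis only.

\paragraph{Pseudo-regret.}
Following \cite{WSZ22}, define
\[\Rp=\max_{a\in[K]}\sum_{t=1}^T\big(x_t-f_t(a)\big).\]
Let $V_d(K,T)$ be the infimum over learners of the supremum of $\E[\Rp]$ over losses
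and delay laws. Our lower bounds remain true if the maximum over $a$ is moved outside
the expectation, so the rates are the same under that common convention.

\begin{theorem}\label{thm:main}
We have
\[c\Big(\tfrac1dT^{1-\frac1{2d}}+K^{\frac13}T^{\frac23}\Big)\le V_d(K,T)\le
C^d\Big(T^{1-\frac1{2d}}(\ln T)^{\frac3{2d}}+(K\ln K\ln T)^{\frac13}T^{\frac23}\Big).\]
Moreover, $V_d(K,T)\le C(K\ln K)^{\frac1{2d}}T^{1-\frac1{2d}}$. In particular,
$V_d(K,T)=\Theta(T^{1-\frac1{2d}})$ for fixed $K$ and $d$.
\end{theorem}

The upper bounds are Theorem~\ref{thm:many} and Corollary~\ref{cor:disc}. The lower
bound combines Theorems~\ref{thm:low} and~\ref{thm:lowK}.

\section{Upper Bound}
The feedback after round $t$ mixes older losses, the loss $x_t$, and later losses. The
older losses do not depend on $a_t$, so they cancel when arms are compared. The later
losses may be reactions to $a_t$ and must be suppressed. We do this by weighting the
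feedback.

A \emph{filter} of length $L$ is a nonzero real vector $v=(v_0,\dots,v_{L-1})$, extended
by zeros to all integer indices. To it we attach
\[B=2d\|v\|_1,\qquad X_t^v=\frac12+\frac1B\sum_{k=0}^{L-1}v_kl^o_{t+k},\qquad
c_j=\sum_{s=0}^Dw_sv_{j+s},\qquad \beta=\sum_{j\ge1}|c_j|.\]
The number $X_t^v$ lies in $[0,1]$ and is available after round $t+L-1$.

\begin{lemma}\label{lem:filter}
For every learner there is a quantity $b_t$, determined by $v$ and
$(x_i,\theta_i)_{i<t}$, such that
\[\big|B\,\E[X_t^v\mid\G_t]-b_t-c_0x_t\big|\le\beta.\]
\end{lemma}
\begin{proof}
We have $BX_t^v=B/2+\sum_ix_i\sum_s\theta_i^{(s)}v_{i+s-t}$. Let $b_t$ be $B/2$ plus the
terms with $i<t$. For $i=t+j\ge t$, conditioning first on $\G_i\supseteq\G_t$ shows that
the $i$-th term has conditional expectation $c_j\E[x_{t+j}\mid\G_t]$. This equals
$c_0x_t$ for $j=0$ and has absolute value at most $|c_j|$ for $j\ge1$.
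\end{proof}

\subsection{A Filtering Wrapper}
All our learners consist of $L$ copies that take turns. We write $\T$ for the set of
rounds of one copy. It is a residue class modulo $L$ in $[T]$, and
$|\T|\le n:=\lceil T/L\rceil$.

\begin{algorithm}[ht]
\caption{Filtering wrapper}\label{alg:wrap}
\begin{algorithmic}[1]
\Require bandit algorithm $\mathcal B$, filter $v$ of length $L$, horizon $T$
\State start independent copies $\mathcal B_0,\dots,\mathcal B_{L-1}$
\For{$t=1,\dots,T$}
\If{$t>L$} give $X^v_{t-L}$ to $\mathcal B_{t\bmod L}$ as the loss of its last action
\EndIf
\State play the arm chosen by $\mathcal B_{t\bmod L}$ and observe $l^o_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:wrap}
Suppose that, without delays, $\mathcal B$ has expected pseudo-regret at most $R(n)$
against non-oblivious losses for horizons up to $n$. If $c_0>0$, then
Algorithm~\ref{alg:wrap} satisfies
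\[\E[\Rp]\le\frac{BL\big(R(n)+\sqrt{n\ln K}\big)+2\beta T}{c_0}.\]
\end{theorem}
\begin{proof}
Fix a copy and write $X_t=X_t^v$. For $t\in\T$, let $X_t(a)$ be the value that $X_t$
would take if $a_t$ were overwritten by $a$, with all seeds and all $\theta_i$
unchanged. Only other copies move in rounds $t+1,\dots,t+L-1$. Hence, given all
$\theta_i$ and the seeds of the other copies, $X_t(\cdot)$ is a deterministic function
of the earlier actions of our copy. The copy thus faces an ordinary non-oblivious
adversary, and
\begin{equation}\label{eq:bb}
\E\max_a\sum_{t\in\T}\big(X_t-X_t(a)\big)\le R(n).
\end{equation}
Let $m_t(a)=\E[X_t(a)\mid\F_{t-1}]$. Apply Lemma~\ref{lem:filter} to the actual run and
to the overwritten run, which have the same $b_t$. This gives
\[c_0\big(x_t-f_t(a)\big)\le2\beta+B\Big[\big(\E[X_t\mid\G_t]-X_t\big)
+\big(X_t-X_t(a)\big)+\big(X_t(a)-m_t(a)\big)\Big].\]
Sum over $\T$, maximize over $a$ and take expectations. The first difference has mean
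zero, and \eqref{eq:bb} bounds the second. Since $X_t(a)\in[0,1]$ is
$\F_{t+L-1}$-measurable, the third is a martingale difference along $\T$. By
Hoeffding's lemma, the maximum of these $K$ martingales has mean at most
$\sqrt{n\ln K}$. Finally, $\Rp$ is at most the sum of the pseudo-regrets of the $L$
copies.
\end{proof}

We take $\mathcal B$ to be EXP3.P \cite{ACFS02}, for which $R(n)\le C\sqrt{nK\ln K}$
\cite[Section~3.2]{BC12}. For $0<\lambda\le1/2$, the \emph{discount filter} is
$(1,\lambda,\dots,\lambda^D)$. It has $0\le c_j\le\lambda^jw(\lambda)$. Hence, whatever
$w$ is,
\begin{equation}\label{eq:disc}
c_0=w(\lambda)\ge\lambda^D,\qquad\beta\le2\lambda w(\lambda),\qquad B\le4d.
\end{equation}

\begin{corollary}\label{cor:disc}
$V_d(K,T)\le C(K\ln K)^{1/(2d)}T^{1-1/(2d)}$.
\end{corollary}
\begin{proof}
Let $\lambda=(d^3K\ln K/T)^{1/(2d)}$. Since $d^{3/(2d)}<2$, it suffices to prove the
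bound $C\lambda T$. This is trivial if $\lambda>1/2$. Otherwise Theorem~\ref{thm:wrap}
and \eqref{eq:disc} give $Cd^{3/2}\sqrt{KT\ln K}\,\lambda^{-D}+4\lambda T\le C\lambda T$.
\end{proof}

If $w$ is known, even approximately, a filter whose norm depends only on $d$ can cancel
the later losses. The next lemma is proved in Appendix~\ref{app:inv}.

\begin{lemma}\label{lem:inv}
For every probability vector $u=(u_0,\dots,u_D)$ and every $L\ge d$ there is a filter
$v$ of length $L$ with $\|v\|_1\le2\cdot16^D$ such that, for every $w$,
\[|c_0-1|+\beta\le2\cdot16^D\big(\|w-u\|_1+2^{-L}\big).\]
\end{lemma}

\begin{corollary}\label{cor:known}
A learner who knows $w$ can ensure $\E[\Rp]\le C^d\sqrt{KT\ln K\ln T}$.
\end{corollary}
\begin{proof}
Take $u=w$ and $L=4d+\lceil\log_2T\rceil$, so that $c_0\ge1/2$ and $\beta T\le1$. If
$L\le T$, apply Theorem~\ref{thm:wrap}. Otherwise use $\Rp\le T\le\sqrt{LT}$.
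\end{proof}

\subsection{Optimal Dependence on the Number of Arms}
The discount filter works for every law, but its signal $w(\lambda)$ may be tiny. The
filter of Lemma~\ref{lem:inv} has a strong signal, but works only near $u$. We combine
them. For each $u$ in a grid, an expert compares the arms using the filter for $u$. A
master compares the experts using the discount filter.

\begin{theorem}\label{thm:many}
There is a learner such that, for all losses and all delay laws,
\[\E[\Rp]\le C^d\Big(T^{1-\frac1{2d}}(\ln T)^{\frac3{2d}}
+(K\ln K\ln T)^{\frac13}T^{\frac23}\Big).\]
\end{theorem}

Set
\[L=d+\lceil\log_2T\rceil,\quad n=\lceil T/L\rceil,\quad
\delta=\Big(\frac{\ln^2T}{n}\Big)^{\frac1{2d}},\quad N=\lfloor1/\delta\rfloor,\quad
\lambda=\frac1N,\]
\begin{equation}\label{eq:par}
\gamma=(K\ln K/n)^{1/3},\qquad\eta=\gamma^2/K.
\end{equation}
Since $n\ge T/L$ and $L\le Cd\ln T$, it suffices to achieve
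$\E[\Rp]\le C^dT(\delta+\gamma)$. Every learner does so unless
\begin{equation}\label{eq:ass}
\gamma\le1\quad\text{and}\quad N\ge4\cdot16^D(2d+1),
\end{equation}
so we assume \eqref{eq:ass}. We have $N^d\ln T\le\sqrt n$. It follows that $n\ge16$,
$N^D\le n/4$ and $Ln\le2T$. Also $\lambda\le2\delta$.

\paragraph{The grid.}
Given nonnegative integers $k_0,\dots,k_{D-1}$ with sum at most $N-1$, put
\[j=1+\sum_{s<D}k_sN^{D-1-s},\qquad u^j_s=\frac{k_s}N\ \ (s<D),\qquad
u^j_D=1-\sum_{s<D}u^j_s.\]
The $k_s$ are the base-$N$ digits of $j-1$, so $u^j$ is well defined. Let
$\J\subseteq[N^D]$ be the set of these indices. It contains $1$. Put
$H=\sum_{j\in\J}1/j\le2\ln T$, and let $v^j$ be the filter that Lemma~\ref{lem:inv}
gives for $u^j$.

The next lemma is the reason for this numbering. If expert $j$ is the right one, the
master's signal is at least $j/2$ times its worst-case value. The master can therefore
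afford about $j$ times more regret against that expert.

\begin{lemma}\label{lem:grid}
For every $w$ there is $j\in\J$ with $\|w-u^j\|_1\le2d\lambda$ and
$w(\lambda)\ge j\lambda^D/2$.
\end{lemma}
\begin{proof}
Take $k_s=\lfloor(N-1)w_s\rfloor$. For $s<D$ we have $0\le w_s-u^j_s\le(w_s+1)/N$. These
differences sum to at most $d/N$, which gives the first claim. Also
$w(\lambda)\ge\sum_{s<D}k_s\lambda^{s+1}=(j-1)\lambda^D$. Average this with
$w(\lambda)\ge\lambda^D$.
\end{proof}

\paragraph{The experts.}
In each round, independently with probability $\gamma$, the learner \emph{explores} by
playing a uniformly random arm. For a filter $v$ of length at most $L$, define
\[\hat f^v_t(a)=\frac K\gamma\,\I[\text{round $t$ explores and }a_t=a]\,X^v_t.\]
By \eqref{eq:par},
\begin{equation}\label{eq:mom}
0\le\eta\hat f_t^v(a)\le1,\qquad
\eta^2\,\E[\hat f^v_t(a)^2\mid\F_{t-1}]\le\frac{\eta^2K}{\gamma}=\frac{\ln K}n,\qquad
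\frac{\ln K}\eta=\gamma n.
\end{equation}
The learner interleaves $L$ copies of Algorithm~\ref{alg:two}. In the rest of this
subsection, $X_t$ is the output of the discount filter and $\kappa=1/\sqrt n$.

\begin{algorithm}[ht]
\caption{One copy of the two-level learner}\label{alg:two}
\begin{algorithmic}[1]
\State for $j\in\J$, start with $q(j)\propto j^{-2}$ and with $p^j$ uniform on $[K]$
\For{$t\in\T$}
\State draw $J_t\sim q_t$; independently explore with probability $\gamma$, and
otherwise play $a_t\sim p_t^{J_t}$
\State wait until the end of round $t+L-1$
\For{$j\in\J$}
\State $p^j_{t+L}(a)\propto p^j_t(a)\exp(-\eta\hat f_t^{v^j}(a))$
\State $g_t(j)\gets\I[J_t=j]X_t/q_t(j)+\kappa j$
\EndFor
\State $q_{t+L}(j)\gets\big(q_t(j)^{-1/2}+\kappa g_t(j)-\mu_t\big)^{-2}$ for $j\in\J$,
where $\mu_t$ is the unique number that makes all brackets positive and $q_{t+L}$ a
distribution
\EndFor
\end{algorithmic}
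\end{algorithm}

\begin{lemma}\label{lem:exp}
Let $p_t$, $t\in\T$, be $\F_{t-1}$-measurable distributions on $[K]$. Let $v$ be a
filter of length at most $L$ with $c_0\ge0$, and put
$S(a)=\sum_{t\in\T}(\ip{p_t}{\hat f^v_t}-\hat f^v_t(a))$. Then
\[c_0\,\E\max_a\sum_{t\in\T}\big(\ip{p_t}{f_t}-f_t(a)\big)\le
B\big(\E\max_aS(a)+2\gamma n\big)+2\beta n.\]
If $v=v^j$ and $p_t=p^j_t$, then $\E\max_aS(a)\le2\gamma n$.
\end{lemma}
\begin{proof}
Drop the superscript $v$ and let $m_t(a)=\E[\hat f_t(a)\mid\F_{t-1}]$. The event in the
definition of $\hat f_t(a)$ lies in $\G_t$ and has probability $\gamma/K$ given
$\F_{t-1}$. So Lemma~\ref{lem:filter} gives $|Bm_t(a)-b_t-c_0f_t(a)|\le\beta$. Hence
\[c_0\sum_{t\in\T}\big(\ip{p_t}{f_t}-f_t(a)\big)\le2\beta n+
B\Big[S(a)+\sum_{t\in\T}\ip{p_t}{m_t-\hat f_t}+M(a)\Big],\]
where $M(a)=\sum_{t\in\T}(\hat f_t(a)-m_t(a))$. The middle sum has mean zero. From
\eqref{eq:mom} and the inequality $e^y\le1+y+y^2$ for $y\le1$, we get
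$\E e^{\eta M(a)}\le K$. Thus $\E\max_aM(a)\le2\ln K/\eta=2\gamma n$, which proves the
first claim.

For exponential weights on nonnegative losses, the standard inequality is
$S(a)\le\frac{\ln K}\eta+\frac\eta2\sum_{t\in\T}\ip{p_t}{\hat f_t^2}$ for all $a$. By
\eqref{eq:mom}, the right side has mean at most $2\gamma n$.
\end{proof}

\begin{lemma}\label{lem:master}
For every $j\in\J$,
\[\E\sum_{t\in\T}\big(X_t-\E[X_t\mid\F_{t-1},J_t=j]\big)\le3\sqrt n\,(j+H).\]
\end{lemma}
\begin{proof}
Let $\rho_t(i)=q_t(i)^{-1/2}$ and $\Phi_t=\rho_t(j)+\sum_i1/\rho_t(i)\ge0$. Since
$1\le\sum_{i\in\J}i^{-2}\le2$, initially $\Phi\le2j+H$. Consider the function
\[\mu\mapsto\rho_t(j)+\kappa g_t(j)-\mu+\sum_i\frac1{\rho_t(i)+\kappa g_t(i)-\mu}\]
on the half-line where all denominators are positive. It is convex, and its derivative
vanishes at $\mu_t$, where its value is $\Phi_{t+L}$. So $\Phi_{t+L}$ is at most its
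value at $\mu=0$. Since $1/(\rho+y)\le1/\rho-y/\rho^2+y^2/\rho^3$ for $y\ge0$,
\[\Phi_{t+L}-\Phi_t\le\kappa\big(g_t(j)-\ip{q_t}{g_t}\big)
+\kappa^2\sum_iq_t(i)^{3/2}g_t(i)^2.\]
We have $\ip{q_t}{g_t}=X_t+\kappa\sum_ii\,q_t(i)$ and
$\E[g_t(j)\mid\F_{t-1}]=\E[X_t\mid\F_{t-1},J_t=j]+\kappa j$. Since $\kappa^2i\le1/4$ for
$i\in\J$,
\[\E\big[q_t(i)^{3/2}g_t(i)^2\mid\F_{t-1}\big]\le2\sqrt{q_t(i)}+2\kappa^2i^2q_t(i)
\le2\sqrt{q_t(i)}+\tfrac12i\,q_t(i).\]
Therefore the $t$-th summand in the lemma has mean at most
\[\frac{\E[\Phi_t-\Phi_{t+L}]}{\kappa}+\kappa j+
\kappa\,\E\sum_i\Big(2\sqrt{q_t(i)}-\tfrac12i\,q_t(i)\Big).\]
The $i$-th term of the last sum is at most $2/i$. Summing over $\T$ gives at most
$\sqrt n\,(2j+H)+\sqrt n\,(j+2H)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Choose $j$ by Lemma~\ref{lem:grid}. It depends on $w$ but is not random. By
Lemma~\ref{lem:inv}, $2^{-L}\le\lambda$ and \eqref{eq:ass}, the filter $v^j$ has
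$|c_0-1|+\beta\le2\cdot16^D(2d+1)\lambda\le1/2$. Lemma~\ref{lem:exp} then gives
\begin{equation}\label{eq:expert}
\E\max_a\sum_{t\in\T}\big(\ip{p^j_t}{f_t}-f_t(a)\big)\le C^dn(\gamma+\lambda).
\end{equation}
Next, $J_t$ is $\G_t$-measurable. So Lemma~\ref{lem:filter} for the discount filter and
\eqref{eq:disc} give
\begin{align*}
&w(\lambda)\big(\E[x_t\mid\F_{t-1}]-\E[x_t\mid\F_{t-1},J_t=j]\big)\\
&\qquad\le B\big(\E[X_t\mid\F_{t-1}]-\E[X_t\mid\F_{t-1},J_t=j]\big)+4\lambda w(\lambda).
\end{align*}
Also $\E[x_t\mid\F_{t-1},J_t=j]\le\ip{p_t^j}{f_t}+\gamma$. By Lemma~\ref{lem:master},
\begin{equation}\label{eq:master}
\E\sum_{t\in\T}\big(x_t-\ip{p^j_t}{f_t}\big)\le
\frac{12d\sqrt n\,(j+H)}{w(\lambda)}+(4\lambda+\gamma)n.
\end{equation}
Since $w(\lambda)\ge j\lambda^D/2$ and $N^d\ln T\le\sqrt n$, the fraction is at most
\[24d\sqrt n\,(1+H)N^D\le72d\sqrt n\,N^D\ln T\le72d\lambda n.\]
Add \eqref{eq:expert} and \eqref{eq:master}, and sum over the $L$ copies. As $Ln\le2T$
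and $\lambda\le2\delta$, the total is at most $C^dT(\delta+\gamma)$.
\end{proof}

Theorem~\ref{thm:many} is uniform over laws. A different learner has a smaller exponent
at the price of a constant that depends on the law. It is given in
Appendix~\ref{app:fixed}.

\begin{theorem}\label{thm:fixed}
There is a learner, knowing only $K$, $d$ and $T$, such that for all losses and all
delay laws
\[\E[\Rp]\le\frac{Cd^{4/3}}{w_*}K^{1/3}T^{2/3}\ln T,\]
where $w_*$ is the first nonzero entry of $w$.
\end{theorem}

\section{Lower Bound}
We now show that both terms of the upper bound are necessary. The hard instances use
whole-loss delays and $\{0,1\}$-valued losses with $1$-bounded memory.

\begin{theorem}\label{thm:low}
For every learner there is such an instance with $\E[\Rp]\ge T^{1-1/(2d)}/(576d)$.
\end{theorem}

\begin{theorem}\label{thm:lowK}
For every learner there is such an instance with $\E[\Rp]\ge K^{1/3}T^{2/3}/128$, in
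which either all delays equal $0$ or all delays equal $1$.
\end{theorem}

Theorem~\ref{thm:lowK} uses only two fixed laws, so it also shows that the powers of $K$
and $T$ in Theorem~\ref{thm:fixed} are optimal. One of the laws in Theorem~\ref{thm:low}
depends on $T$. By Theorem~\ref{thm:fixed}, this is unavoidable.

The idea behind Theorem~\ref{thm:low} is as follows. Suppose that avoiding arm $1$
changes the present loss by a multiple of $\pm\epsilon$ and raises the next loss by the
same multiple of $1$. The mean response of the feedback then has generating function
proportional to $(z\pm\epsilon)w(z)$. Pseudo-regret depends on the sign, but the learner
sees only the product. We choose two laws for which the products nearly agree. The
learner might still identify the law from the fluctuations of the feedback. To prevent
this, we release at most one unit of loss per block of rounds. The learner then sees a
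single arrival time, whose whole distribution we can control.

\subsection{Information Theoretic Tools}
We use the chain rule for the Kullback--Leibler divergence and two standard
inequalities. On a finite set,
\begin{equation}\label{eq:chi}
\KL(p\|q)\le\sum_i\frac{(p_i-q_i)^2}{q_i},
\end{equation}
which follows from $\ln y\le y-1$. For a random variable $0\le Y\le m$, Pinsker's
inequality \cite{CT06} gives
\begin{equation}\label{eq:pin}
|\E_{\PP}Y-\E_{\mathbb Q}Y|\le m\sqrt{\KL(\PP\|\mathbb Q)/2}.
\end{equation}

\subsection{Construction of Delay Laws}
Let $n=\lfloor T/(3d)\rfloor$ and $\epsilon=\frac14n^{-1/(2d)}$. Define
\[P(z)=z^D+2\sum_{s=0}^{D-1}\epsilon^{D-s}z^s.\]
Its coefficients are positive, and $1\le P(1)\le5/3$. Summing the geometric series gives
\begin{equation}\label{eq:id}
(z-\epsilon)P(z)=(z+\epsilon)z^D-2\epsilon^d.
\end{equation}
There are two games, $Z\in\{1,2\}$. In game $1$ every loss is delayed by exactly $D$
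rounds. In game $2$ the losses have independent delays with generating function
$P(z)/P(1)$.

\subsection{Construction of Loss Sequence}
Take $n$ consecutive blocks of $3d$ rounds, and give any remaining rounds zero loss.
Label the positions in a block by $-2D,\dots,D+2$. Let $\xi=0$ if the learner plays arm
$1$ at position $0$, and $\xi=1$ otherwise. Define the Laurent polynomials
\begin{align*}
g^1_\xi(z)&=\tfrac16\big[(z^{-D}+1)z^{-D}P(z)+\xi(z+\epsilon)\big],\\
g^2_\xi(z)&=\tfrac16P(1)\big[z^{-D}+1+\xi(z-\epsilon)\big].
\end{align*}
Write $g^Z_\xi[k]$ for the coefficient of $z^k$. These coefficients are nonnegative,
vanish outside $-2D\le k\le1$, and depend on $\xi$ only for $k\in\{0,1\}$. The sum
$\sum_k\max_\xi g^Z_\xi[k]$ equals $(2P(1)+1+\epsilon)/6$ in game $1$ and $P(1)/2$ in
game $2$. Both are at most $5/6$.

In game $Z$ we can therefore fix disjoint intervals $I_k\subset[0,1]$ of lengths
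$\max_\xi g^Z_\xi[k]$. Before play begins, draw an independent uniform $U\in[0,1]$ for
each block. The loss at position $k$ is $1$ if $U$ lies in the initial segment of $I_k$
of length $g^Z_\xi[k]$, and is $0$ otherwise.

The loss at position $0$ depends only on the current action, and the loss at position
$1$ only on the previous action. No other loss depends on any action. So the losses have
$1$-bounded memory. At most one loss per block is nonzero, and it arrives by position
$D+1$, inside the block.

\subsection{Proof of Theorem~\ref{thm:low}}
First fix a deterministic learner. The feedback of a block is described by one symbol:
the position at which the loss arrives, or $\bot$ if there is none. Let $\PP^Z$ be the
law of the $n$ symbols in game $Z$. Given the earlier blocks, let $\xi^*$ be the value of
$\xi$ that the learner chooses if nothing arrives at a negative position of the current
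block.

\begin{lemma}\label{lem:kl}
$\KL(\PP^2\|\PP^1)\le\frac43n\epsilon^{2d}$.
\end{lemma}
\begin{proof}
Condition on the earlier blocks. We claim that the actual symbol equals the symbol that
would result from forcing $\xi=\xi^*$. A loss that arrives at a negative position was
incurred at a negative position, and then the symbol is the same for both values of
$\xi$. If there is no such arrival, the learner does choose $\xi^*$.

For a forced value of $\xi$, the probabilities of the arrival positions are the
coefficients of $g^Z_\xi$ times the generating function of the delay. These products are
\begin{align*}
h^1_\xi(z)&=\tfrac16\big[(z^{-D}+1)P(z)+\xi(z+\epsilon)z^D\big],\\
h^2_\xi(z)&=\tfrac16\big[(z^{-D}+1)P(z)+\xi(z-\epsilon)P(z)\big].
\end{align*}
By \eqref{eq:id}, $h^1_\xi-h^2_\xi$ is the constant $\xi\epsilon^d/3$. So the two laws
differ only at the symbols $0$ and $\bot$, by at most $\epsilon^d/3$ at each. In game $1$
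the symbol $0$ has probability $(1+2\epsilon^D)/6$, and $\bot$ has probability at least
$1/6$. By \eqref{eq:chi}, the conditional divergence is at most
$2\cdot6\cdot\epsilon^{2d}/9=\frac43\epsilon^{2d}$. The chain rule finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $r_Z$ be the expectation of $\sum_t(x_t-f_t(Z))$ in game $Z$. Only position $0$
contributes, since elsewhere $f_t$ is constant. At position $0$ the arms have different
losses exactly when $U$ lies in a certain subinterval of $I_0$.
\begin{itemize}
\item In game $1$ this subinterval has length $\epsilon/6$. On it, arm $1$ has loss $0$
and all other arms have loss $1$.
\item In game $2$ it has length $P(1)\epsilon/6\ge\epsilon/6$. On it, arm $1$ has loss
$1$ and all other arms have loss $0$.
\end{itemize}
When $U\in I_0$, nothing arrives before position $0$, so $\xi=\xi^*$. Moreover, $\xi^*$
is independent of the current $U$. Let $\Xi\in[0,n]$ be the sum of $\xi^*$ over all
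blocks. It is a function of the symbols. Hence, by \eqref{eq:pin} and
Lemma~\ref{lem:kl},
\[r_1+r_2\ge\frac\epsilon6\big(\E_{\PP^1}\Xi+n-\E_{\PP^2}\Xi\big)
\ge\frac{\epsilon n}6\Big(1-\sqrt{\tfrac23n\epsilon^{2d}}\Big)\ge\frac{\epsilon n}{12},\]
because $n\epsilon^{2d}=4^{-2d}$. Averaging over seeds extends this inequality to
randomized learners. Since $n\ge T/(6d)$, some $Z$ has
\[r_Z\ge\frac{\epsilon n}{24}=\frac{n^{1-1/(2d)}}{96}\ge\frac{T^{1-1/(2d)}}{576d}.\]
Some realization of the variables $U$ attains at least this average, and it defines the
required loss sequence.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lowK}}
\begin{proof}
Let $\epsilon=\frac18(K/T)^{1/3}$ and $\pi(a)=\frac14+\frac14\I[a\ne1]$, and let the
$U_t$ be independent and uniform on $[0,1]$. In game $1$ all delays are $1$, and
$l_t=\I[U_t\le\pi(a_t)]$. In game $i\in\{2,\dots,K\}$ all delays are $0$, $l_1=0$, and
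\[l_t=\I\big[U_t\le\pi(a_{t-1})-\epsilon\I[a_t=i]\big]\qquad(t\ge2).\]
In all games $l^o_1=0$. For $t\ge2$, given the seeds and the earlier feedback, $l_t^o$ is
Bernoulli. Its mean is $\pi(a_{t-1})$ in game $1$ and $\pi(a_{t-1})-\epsilon\I[a_t=i]$ in
game $i$. All these means lie in $[\frac18,\frac12]$. Let $\PP^i$ be the joint law of the
seeds and the feedback in game $i$, and let $T_i$ count the plays of arm $i$. The chain
rule and \eqref{eq:chi} give $\KL(\PP^1\|\PP^i)\le10\epsilon^2\E_{\PP^1}T_i$.

The expected regret against arm $1$ in game $1$ is $\frac14\sum_{i\ge2}\E_{\PP^1}T_i$.
Suppose it is below $\epsilon T/16=K^{1/3}T^{2/3}/128$. Then some $i\ge2$ has
$\E_{\PP^1}T_i\le\epsilon T/(2K)\le T/32$, and so $\KL(\PP^1\|\PP^i)\le5/512$. By
\eqref{eq:pin}, $\E_{\PP^i}T_i\le T/4$. The expected regret against arm $i$ in game $i$ is
then at least $\epsilon(T-1-T/4)\ge\epsilon T/4$. In either case, fix a realization of the
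$U_t$ that attains at least the average.
\end{proof}

\section{Conclusion}
The linear lower bound of \cite{WSZ22} does not survive when delays are stationary. The
minimax pseudo-regret becomes $\tilde\Theta(T^{1-1/(2d)}+K^{1/3}T^{2/3})$. For fixed $K$
and every $d\ge2$, this is still polynomially larger than the policy regret that
\cite{WSZ22} guarantees against the same bounded memory losses. Like that work, we have
treated $d$ as a constant. The optimal prefactor in $d$, and the logarithmic factors for
growing $K$, remain open.

\appendix
\section{Proof of Lemma~\ref{lem:inv}}\label{app:inv}
\begin{proof}
We first find a small circle on which $u(z)=\sum_su_sz^s$ stays away from zero. Since
$u(1)=1$, we have $u(z)=\prod_i(z-\zeta_i)/(1-\zeta_i)$, where the $\zeta_i$ are its at
most $D$ roots. On $|z|=r\le1/2$, the $i$-th factor has modulus at least
$\big|r-|\zeta_i|\big|/(1+|\zeta_i|)$. This is at least $1/4$ if $|\zeta_i|\ge1$, and at
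least $\big|r-|\zeta_i|\big|/2$ otherwise.

By Chebyshev's theorem, a monic polynomial of degree $m\ge1$ has supremum norm at least
$2\cdot8^{-m}$ on $[0,1/2]$. So if $m\ge0$ roots lie in the open unit disc, some
$r\in(0,1/2]$ has $\prod_{|\zeta_i|<1}\big|r-|\zeta_i|\big|\ge8^{-m}$. For this $r$ we get
$|u(z)|\ge16^{-D}$ on $|z|=r$.

For $k\ge0$ put
\[\bar v_k=\frac1{2\pi}\int_0^{2\pi}
\frac{(re^{\mathrm i\phi})^k}{u(re^{\mathrm i\phi})}\,d\phi.\]
These numbers are real by conjugate symmetry, and $|\bar v_k|\le16^D2^{-k}$. For $j\ge0$,
\[\sum_su_s\bar v_{j+s}=\frac1{2\pi}\int_0^{2\pi}(re^{\mathrm i\phi})^j\,d\phi=\I[j=0].\]
Let $v=(\bar v_0,\dots,\bar v_{L-1})$. It is nonzero by the case $j=0$, and
$\|v\|_1\le2\cdot16^D$. Finally,
\[c_j-\I[j=0]=\sum_s(w_s-u_s)v_{j+s}+\sum_su_s(v_{j+s}-\bar v_{j+s}).\]
Summing absolute values over $j\ge0$ gives
\[|c_0-1|+\beta\le\|w-u\|_1\|v\|_1+\sum_{k\ge L}|\bar v_k|
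\le2\cdot16^D\big(\|w-u\|_1+2^{-L}\big).\qedhere\]
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
\begin{proof}
Use $L=d$ copies and $n=\lceil T/d\rceil$, with $\gamma$ and $\eta$ as in \eqref{eq:par}.
If $\gamma>1$ the claim is trivial, so assume $\gamma\le1$. Then \eqref{eq:mom} and the
first claim of Lemma~\ref{lem:exp} hold for any learner that explores with probability
$\gamma$, by the same proofs.

For $0\le k\le D$, let $\hat f^k_t$ be the estimate built from the filter with a single
$1$ at lag $k$. Each copy maintains
\[S^k_t(a)=\sum_{i\in\T,\,i<t}\big(\ip{p_i}{\hat f^k_i}-\hat f^k_i(a)\big),\qquad
\Psi^k_t=\ln\sum_ae^{\eta S^k_t(a)}.\]
Call lag $k$ \emph{active} if $\Psi_t^k\ge\tau:=\ln(dnK^3)$. Let
$p_t\propto e^{\eta S^k_t}$ for the smallest active $k$, and let $p_t$ be uniform if no lag
is active. The copy explores with probability $\gamma$ and otherwise plays from $p_t$. By
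\eqref{eq:mom}, each $\Psi^k$ changes by at most $1$ per step.

Let $k_*$ be the index of $w_*$. For $k<k_*$ the filter has $c_0=\beta=0$. By
Lemma~\ref{lem:filter}, $\E[\hat f_t^k(a)\mid\F_{t-1}]$ then does not depend on $a$. So the
increments of $\eta S^k(a)$ have conditional mean zero. By \eqref{eq:mom} they have absolute
value at most $1$ and conditional second moment at most $2\ln K/n$. Thus $e^{\Psi^k}$ starts
at $K$ and grows in conditional expectation by a factor of at most $K^{2/n}$ per step. By the
maximal inequality for nonnegative supermartingales, lag $k$ ever becomes active with
probability at most $K^3e^{-\tau}=1/(dn)$.

Hence, with probability at least $1-1/n$, no lag below $k_*$ is ever active. On this event,
consider one step for lag $k_*$. If it is inactive, then $\Psi^{k_*}_{t+L}\le\tau+1$. If it
is active, then it determines $p_t$, and
\[\Psi^{k_*}_{t+L}-\Psi^{k_*}_t=\eta\ip{p_t}{\hat f^{k_*}_t}
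+\ln\ip{p_t}{e^{-\eta\hat f^{k_*}_t}}\le\frac{\eta^2}2\ip{p_t}{(\hat f^{k_*}_t)^2}.\]
So on this event the final value of $\Psi^{k_*}$ is at most
$\tau+1+\frac{\eta^2}2\sum_{t\in\T}\ip{p_t}{(\hat f_t^{k_*})^2}$. It is always at most
$\ln K+n$. By \eqref{eq:mom}, its mean is at most $\tau+2+\frac32\ln K\le C\ln T$. The final
sums therefore satisfy
\[\E\max_aS^{k_*}(a)\le\frac{C\ln T}{\eta}=\frac{C\gamma n\ln T}{\ln K}.\]

The filter for $k_*$ has $c_0=w_*$, $\beta=0$ and $B=2d$. Apply Lemma~\ref{lem:exp}, and add
$\gamma n$ for the exploration rounds. The expected pseudo-regret of the copy is at most
\[\frac{Cd\gamma n\ln T}{w_*\ln K}\le\frac{Cd}{w_*}K^{1/3}n^{2/3}\ln T.\]
Summing over the $d$ copies and using $n\le2T/d$ completes the proof.
\end{proof}

\end{document}
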